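\documentclass[conference,a4paper,10pt]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[noadjust]{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{exmp}{Example}

\begin{document}
\title{A Short Proof of the Improved Lower Bound\\ for Multi-Access Coded Caching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Multi-access coded caching (MACC) is studied for $N$ independent files of equal size, $K$ caches and $K$ users, with every user reading $L$ cyclically consecutive caches. Namboodiri and Rajan gave a non-cut-set lower bound on the worst-case rate of zero-error delivery in this network, valid for coded as well as uncoded placement. Their bound is reproved, for all parameter values, by two applications of the chain rule and one pigeonhole choice. The sliding-window entropy inequality, the auxiliary transmissions and the case distinctions of the original proof are all avoided. A short proof that the bound is never below the cut-set bound is also given.
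\end{abstract}

\section{Introduction}
\label{intro}
A server that fills caches before the demands are known can later serve several users with one coded broadcast. Maddah-Ali and Niesen \cite{MaN} formulated the resulting trade-off between cache size and broadcast rate for users with dedicated caches, and bounded it from below by a cut-set argument. Stronger converses for that network include \cite{STC,GhR,WBW,YMA}. The one relevant here is due to Sengupta, Tandon and Clancy \cite{STC}, who accounted for the dependence among the caches through Han's inequality.

Hachem, Karamchandani and Diggavi \cite{HKD} studied the multi-access network, in which the caches are arranged on a cycle and every user reads $L$ consecutive ones. Some converses for this network assume uncoded placement \cite{ReK} or one particular placement \cite{WWCC}. Namboodiri and Rajan \cite{NaR} proved a bound that needs no such assumption and improves on the cut-set bound. They adapted the method of \cite{STC}, with the sliding-window subset entropy inequality of \cite{JML} in place of Han's inequality, and later used a similar method for the combinatorial multi-access network \cite{NaR3}. We know of no earlier proof of their bound that is simpler than the one in \cite{NaR}.\footnote{All comparisons and theorem numbers refer to the arXiv paper \cite{NaR}. We have not consulted the subsequent journal article \cite{NaR2}.}

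\subsection{Contributions}
The bound proved here is that of \cite{NaR}. What we add is the following.
\begin{itemize}
\item Theorem 2 of \cite{NaR} is proved at full strength, directly from the chain rule and the monotonicity of entropy (Section \ref{mainresults}: Theorem \ref{main}). The placement is used to select one group of users, and only then are the demands chosen.
\item The same proof gives a slightly sharper bound when the files that nobody requests are fixed (Section \ref{mainresults}: Corollary \ref{sharper}).
\item The comparison with the cut-set bound, a long case analysis in \cite{NaR}, is reduced to a few lines (Section \ref{mainresults}: Lemma \ref{better}).
\end{itemize}

Two ideas are borrowed. Bounding the entropy of the caches that a group of users cannot read, conditionally on the files that the group decodes, comes from \cite{STC,NaR}. Averaging chain-rule increments taken in one fixed order comes from the proof of Shearer's lemma by Llewellyn and Radhakrishnan; see \cite[Sec.~2.8]{Gal}, and also \cite{MaT}.

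\subsection{Notations}
We write $[m]=\{1,\dots,m\}$, with $[0]=\emptyset$, and $(x)^+=\max(x,0)$. For an index set $S$, the tuple $(Y_i)_{i\in S}$ is written $Y_S$. For $k,m\in[K]$, the cyclic interval of length $m$ that starts at $k$ is
\[
\mathcal{I}(k,m)=\{k,k+1,\dots,k+m-1\},
\]
with its elements reduced modulo $K$ into $[K]$. We say that $U$ \emph{determines} $U'$ if $H(U'|U)=0$.

\section{System Model}
\label{systemmodel}
Let $K,L,N$ be positive integers with $L\le K$. In the $(K,L,N)$ MACC network, a server holds independent files $W_1,\dots,W_N$, each uniform on $F$ bits. Sizes and entropies are measured in units of $F$ bits, so $H(W_n)=1$. There are $K$ caches and $K$ users, and user $k$ reads the caches indexed by $\mathcal{I}(k,L)$.

During placement, cache $i$ receives an arbitrary function $Z_i$ of the files, of size at most $M$. During delivery, the users announce a demand vector $\mathbf{d}=(d_1,\dots,d_K)\in[N]^K$, and the server broadcasts a function $X_{\mathbf{d}}$ of the files, of size at most $R$. In particular, $H(Z_i)\le M$ and $H(X_{\mathbf{d}})\le R$. Every user must recover the file it asked for:
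\begin{equation}
\label{decode}
H(W_{d_k}\,|\,Z_{\mathcal{I}(k,L)},X_{\mathbf{d}})=0,\qquad k\in[K].
\end{equation}

\begin{defn}
The pair $(M,R)$ is \emph{achievable} if, for some $F$, there is such a scheme satisfying \eqref{decode} for all $\mathbf{d}\in[N]^K$. The optimal rate $R^*(M)$ is the infimum of the rates $R$ for which $(M,R)$ is achievable.
\end{defn}

\section{Preliminaries}
\label{preliminaries}
Only two textbook properties of entropy are needed \cite[Ch.~2]{CoT}. The first is the chain rule,
\[
H(Y_{[m]}|U)=\sum_{i=1}^m H(Y_i|U,Y_{[i-1]}).
\]
The second is monotonicity: if $U$ determines $U'$, then for every $Y$,
\begin{equation}
\label{mono}
H(U'|Y)\le H(U|Y),\qquad H(Y|U)\le H(Y|U').
\end{equation}
Together they give the usual bound $H(Y_{[m]})\le\sum_i H(Y_i)$.

For comparison only, we recall the cut-set bound \cite[Theorem~1]{NaR}. It states that $R^*(M)$ is at least
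\begin{equation}
\label{cutset}
R_{\mathrm{cut}}(M)=\max_{s\in[\min(K,N)]}\left(s-\frac{pM}{\lfloor N/s\rfloor}\right),
\end{equation}
where $p=\min(s+L-1,K)$ is the number of caches read by $s$ consecutive users.

\section{Main Results and Discussions}
\label{mainresults}
We begin with the network of \cite[Example~1]{NaR}, where the whole idea is already visible.

\begin{exmp}
Let $(K,L,N)=(3,2,3)$. By the chain rule, the three numbers
\[
H(Z_1|W_1),\quad H(Z_2|W_1,Z_1),\quad H(Z_3|W_1,Z_1,Z_2)
\]
add up to $H(Z_{[3]}|W_1)\le 2$. One of them, say the $j$th, is therefore at most $2/3$. Let the user who does not read cache $j$ request $W_1$, and let the other two users request $W_2$ and $W_3$. Write $V$ for what the former user observes, namely two caches and the broadcast. Since $V$ determines $W_1$ and $Z_{[j-1]}$, we have $H(Z_j|V)\le 2/3$. Since $(V,Z_j)$ determines all three files,
\[
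3\le H(V)+H(Z_j|V)\le 2M+R+\tfrac23 .
\]
Hence $R^*(M)\ge \frac73-2M$. This is tight for $\frac23\le M\le 1$ \cite[Appendix~B]{NaR}.
\end{exmp}

In general, the single user becomes a group of $s$ consecutive users, and the single broadcast becomes $l$ broadcasts.

\begin{thm}[Theorem 2 in \cite{NaR}]
\label{main}
In the $(K,L,N)$ MACC network, let $s\in[K]$, let $l$ be a positive integer, and put $p=\min(s+L-1,K)$. Then
\begin{multline}
\label{bound}
R^*(M)\ge\frac1l\Big\{N-\Big(1-\frac pK\Big)(N-ls)^+\\
-(N-lK)^+-pM\Big\}.
\end{multline}
In particular, $R^*(M)\ge R_{\mathrm{NR}}(M)$, where $R_{\mathrm{NR}}(M)$ is the maximum of the right-hand side over $s\in[K]$ and $1\le l\le\lceil N/s\rceil$.
\end{thm}

Section \ref{proofmain} contains the proof. It differs from the proof in \cite{NaR} in three ways.

\emph{No subset entropy inequality is invoked.} In \cite{NaR}, the entropy of the unread caches is rewritten as a difference of two joint entropies. This difference is averaged over the $K$ cyclic shifts and then bounded by iterating the sliding-window inequality, which is itself proved by induction in \cite[Theorem~3]{JML}. Here each cache receives one weight that does not depend on the shift. All that is required is that some cyclic interval omits at most a fraction $1-p/K$ of the total weight.

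\emph{There are no auxiliary transmissions.} The proof in \cite{NaR} starts from $\lceil N/s\rceil$ broadcasts, so that the group decodes the entire library. Only $l$ of them are charged to the rate, and the others leave a residual entropy term that needs its own estimate. Here only the $l$ charged broadcasts appear. The term $N-(N-lK)^+$ is simply the number of distinct files requested.

\emph{There are no cases.} One explicit choice of demands works whatever the size of $N$ relative to $ls$ and $lK$.

If $lK<N$, some files are never requested in the proof, and fixing them improves the bound. This amounts to applying Theorem \ref{main} to a smaller library.

\begin{cor}
\label{sharper}
With $s,l,p$ as in Theorem \ref{main},
\begin{multline}
\label{sharpbound}
lR^*(M)+pM\ge\Big(1-\frac pK\Big)\min(ls,N)\\
+\frac pK\min(lK,N).
\end{multline}
\end{cor}

This is shown in Section \ref{proofcor}. For $N\le lK$, the bounds \eqref{bound} and \eqref{sharpbound} coincide. For $(K,L,N)=(4,2,5)$ and $M=\frac23$, we have $R_{\mathrm{NR}}(M)=\frac{11}{8}$, attained at $(s,l)=(2,2)$, whereas \eqref{sharpbound} with $(s,l)=(2,1)$ gives $R^*(M)\ge\frac32$.

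Finally, Theorem \ref{main} implies the cut-set bound.

\begin{lem}[cf.\ Lemma 4 in \cite{NaR}]
\label{better}
For every $(K,L,N)$ MACC network and every $M\ge0$, we have $R_{\mathrm{NR}}(M)\ge R_{\mathrm{cut}}(M)$.
\end{lem}

The verification is in Appendix \ref{appbetter}.

\section{Proof of Theorem \ref{main} and Corollary \ref{sharper}}
\label{proofs}

\subsection{Proof of Theorem \ref{main}}
\label{proofmain}
Fix a scheme that achieves $(M,R)$, and put $a=\min(ls,N)$ and $b=\min(lK,N)$.

\emph{Choosing the users.} Give cache $i$ the weight
\[
h_i=H(Z_i\,|\,W_{[a]},Z_{[i-1]}).
\]
The files determine the caches, so the chain rule gives
\begin{equation}
\label{total}
\sum_{i=1}^K h_i=H(Z_{[K]}|W_{[a]})\le H(W_{[N]}|W_{[a]})=N-a.
\end{equation}
Each $i\in[K]$ lies outside $\mathcal{I}(k,p)$ for exactly $K-p$ of the $K$ values of $k$. Hence, for some $k$, the interval $S=\mathcal{I}(k,p)$ satisfies
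\begin{equation}
\label{light}
\sum_{i\notin S}h_i\le\Big(1-\frac pK\Big)(N-a).
\end{equation}
The $s$ users in $G=\mathcal{I}(k,s)$ read only caches in $S$.

\emph{Choosing the demands.} We specify $l$ demand vectors. List their $lK$ entries so that the $ls$ entries of the users in $G$ come first, and set the $j$th entry of the list to $\min(j,N)$. Then the users in $G$ together request the files $W_{[a]}$, and all the users together request $W_{[b]}$. Let $V$ consist of $Z_S$ and the $l$ corresponding broadcasts, so that $H(V)\le pM+lR$. By \eqref{decode}, $V$ determines $W_{[a]}$, and $(V,Z_{[K]})$ determines $W_{[b]}$.

\emph{Applying the chain rule.} We obtain
\begin{align}
b\le H(V,Z_{[K]})&=H(V)+\sum_{i=1}^K H(Z_i\,|\,V,Z_{[i-1]})\notag\\
&\le pM+lR+\sum_{i\notin S}h_i.\label{chain}
\end{align}
Indeed, a summand with $i\in S$ is zero because $V$ contains $Z_i$. Any other summand is at most $h_i$ by \eqref{mono}, because $V$ determines $W_{[a]}$.

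Insert \eqref{light} into \eqref{chain}, and note that $N-a=(N-ls)^+$ and $b=N-(N-lK)^+$. Solving for $R$ and taking the infimum over achievable rates gives \eqref{bound}.\hfill$\blacksquare$

\subsection{Proof of Corollary \ref{sharper}}
\label{proofcor}
Repeat the proof above with every entropy conditioned also on $T=(W_n)_{b<n\le N}$. The files are independent, so $H(W_{[b]}|T)=b$. Moreover, $H(V|T)\le H(V)$, and every decoding relation still holds. Thus \eqref{chain} remains valid with the new weights. In \eqref{total} and \eqref{light}, $N-a$ is replaced by $H(W_{[N]}|W_{[a]},T)=b-a$. Therefore
\[
b\le pM+lR+\Big(1-\frac pK\Big)(b-a)
\]
for every achievable $(M,R)$, which gives \eqref{sharpbound}.\hfill$\blacksquare$

\section{Conclusion}
The lower bound of Namboodiri and Rajan for the cyclic MACC network follows from expanding the entropy of the caches twice in the same order. The first expansion selects a group of users whose unread caches add little information. The second shows how much that group's caches and $l$ broadcasts must then carry. The cyclic structure is used only to supply groups that miss every cache equally often.

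\appendices
\section{Proof of Lemma \ref{better}}
\label{appbetter}
Fix $s\in[\min(K,N)]$ and take $l=\lfloor N/s\rfloor\ge1$. With $a$ and $b$ as in Section \ref{proofmain}, we have $a=ls$ and $0\le N-a<s\le p\le K$. So the number $c=(1-p/K)(N-a)$ satisfies both $c\le N-a$ and $c\le K-p\le l(K-s)=lK-a$. Hence $c\le b-a$, and the right-hand side of \eqref{bound} equals
\[
\frac{b-c-pM}{l}\ge\frac{a-pM}{l}=s-\frac{pM}{\lfloor N/s\rfloor}.
\]
Maximizing over $s$ proves the lemma.\hfill$\blacksquare$

\end{document}
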